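# When is persistence possible? Sparsity and variable selection in noisy classification of independent binary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification into two classes from $d$ independent Bernoulli variables, with $n$ training observations per class and a triangular array of probabilities. Park and Ghosh (2007) showed that the plug-in rule may fail to be persistent, that is, to approach the Bayes error, and that under a sparsity condition it is repaired by using a suitable known subset of the variables. We determine when persistence can be achieved by any rule, for arrays whose Bayes error stays away from zero. Call such an array learnable if some rule is persistent uniformly over all reorderings of the variables and all reversals of their effects. We show that every learnable array is sparse: $o(n)$ variables carry all but a vanishing amount of the signal. If $\log d=o(n)$, an array is learnable if and only if an explicit index tends to zero. If $\log d=o(n^{2/3})$, one data-driven selection procedure, followed by the plug-in rule, is persistent on every learnable array. The exponent is sharp, since no single rule has this property when $\log d/n^{2/3}\to\infty$. The probabilities may be arbitrarily close to, or equal to, 0 and 1.

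*Keywords:* Persistence; Triangular array; Binary data; Plug-in rule; Sparsity; Variable selection; Adaptation

## 1. Introduction

When the model changes with the sample size, a natural requirement on a classifier is persistence (Greenshtein and Ritov, 2004): its error minus the Bayes error should tend to zero. Motivated by the microbial fingerprints of Wilbur et al. (2002), Park and Ghosh (2007) examined this requirement for independent binary variables, with $d\asymp n^{\nu}$ and probabilities in $(n^{-\beta},1-n^{-\beta})$, $\beta<1$. They found arrays on which the plug-in rule is not persistent. They also showed that it becomes persistent when restricted to a small subset carrying nearly all of the signal, and offered this as an explanation of the success of variable selection.

This explanation leaves much open. The subset is assumed known. It is also conceivable that shrinkage, Bayesian averaging or some other method succeeds where there is no sparsity, or where the subset cannot be found. We consider arrays whose Bayes error stays away from zero, as in Bickel and Levina (2004), and obtain three results.

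1. Sparsity is necessary. Without it no rule is persistent, even if only the direction of each variable's effect is unknown (Theorem 3.1).
2. Suppose the order of the variables is unknown too, and $\log d=o(n)$. Then a persistent rule exists if and only if an explicit index $\Omega$ tends to zero (Theorem 3.2).
3. If $\log d=o(n^{2/3})$, one selection procedure followed by the plug-in rule is persistent whenever any rule is, in the sense of 2 (Corollary 4.1). If $\log d/n^{2/3}\to\infty$, no procedure of any kind can do this (Theorem 4.2).

In this setting, then, no other method has a larger domain of persistence than variable selection followed by the plug-in rule. We impose no lower bound on the probabilities, so variables seen only a few times, such as rare species, are covered. We do not treat dependent variables or adaptation at the boundary $\log d\asymp n^{2/3}$. When the Bayes error tends to zero, our conditions remain sufficient but are not necessary.

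Most related theory concerns continuous variables. Fan and Fan (2008) give sufficient conditions for screening by $t$-statistics. Donoho and Jin (2008) and Ingster et al. (2009) study rare and weak Gaussian features, for which a boundary separates error tending to 0 from error tending to $1/2$; see Moryoussef and Kipnis (2026) for several classes. Cai and Zhang (2019) and Abramovich and Grinshtein (2019) find minimax rates of excess error over sparse classes. Greenshtein and Park (2009) and Dicker and Zhao (2016) propose empirical Bayes classifiers. For binary variables, Berend and Kontorovich (2015) give finite sample bounds with estimated weights. These works provide methods, sufficient conditions, or thresholds for prescribed families. We know of no earlier condition for persistence that is necessary and sufficient array by array.

Several of our ideas have earlier sources. Comparison with a rule that knows the parameters up to relabelling goes back to Robbins (1951); see also Orlitsky and Suresh (2015) and Valiant and Valiant (2016). Assessing an observed count through the frequencies of neighbouring counts is due to Good (1953), and Efron (2011) uses a related idea to correct selection bias. Our lower bounds are of the type of Assouad (1983), and use the representation of divergences as integrals of Bayes risks (see Liese and Vajda, 2006).

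Section 2 gives the notation and defines $\Omega$. Section 3 shows when no rule is persistent. Section 4 treats the selection procedure. The technical lemmas are proved in the appendices.

## 2. Binary data and notation

The two classes are equally likely. Given the class, $X_1,\dots,X_d$ are independent Bernoulli variables, with success probabilities $p_i$ in class 1 and $q_i$ in class 2. The array $\theta=((p_i,q_i))_{i\le d}\in[0,1]^{2d}$ and $d$ depend on $n$, which we suppress. The training sample has $n\ge50$ observations from each class. Variable $i$ equals one in $a_i$ and $b_i$ of them, respectively. We call $Z_i=(a_i,b_i)$ its *table* and write $P_i$ for the law of $Z_i$.

Let $L^*(\theta)$ be the Bayes error. The *regret* of a rule is its error, averaged over the training sample, minus $L^*(\theta)$.

Every array has a persistent rule, namely its own Bayes rule, so one must specify what a rule does not know. To *reverse* variable $i$ is to interchange $p_i$ and $q_i$. Let $\mathcal R(\theta)$ be the set of arrays obtained from $\theta$ by reversals, and $\mathcal O(\theta)$ the set obtained by reversals and permutations of the variables.

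**Definition 2.1** (*Learnability*). A sequence of rules is *persistent on* sets $\Theta_n$ if its supremum regret over $\Theta_n$ tends to zero. The array $\theta$ is *learnable* if some sequence of rules is persistent on $\mathcal O(\theta)$.

These rules may be randomized, and may use the complete list of unordered pairs $\{p_i,q_i\}$.

Put $\phi(p)=\arcsin\sqrt p$ and $h_i=|\phi(p_i)-\phi(q_i)|$. We call $h_i^2$ the *signal* of variable $i$. The variable is *strong* if $nh_i^2>1$ and *weak* otherwise. The Hellinger affinity of the two classes is $\rho(\theta)=\prod_i\cos h_i$, and $\rho^2/4\le L^*\le\rho/2$.

**Condition N.** $\liminf_n L^*(\theta)>0$.

Condition N is equivalent to $\liminf\rho(\theta)>0$, so it holds uniformly on $\mathcal O(\theta)$. It implies that $\sum_ih_i^2\le-2\log\rho$ is bounded.

We group the possible counts into cells about one standard deviation long. With $J=\lfloor\sqrt{n/2}\rfloor$, let

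$$I_0=\{0\},\qquad I_j=\{(j-1)^2+1,\dots,j^2\}\quad(1\le j<J),\qquad I_{2J-j}=n-I_j\quad(0\le j<J),$$

and let $I_J$ contain the remaining counts. Write $\pi_j(p)$ for the $\mathrm{Bin}(n,p)$ probability of $I_j$, and $\pi_j^+=\pi_{j-1}+\pi_j+\pi_{j+1}$. Cells with indices outside $[0,2J]$ are empty.

A *box* is a set $B=I_j\times I_k$. It is *inner* if $0<j,k<2J$. Its *contrast* is $\lambda(B)=(j-k)^2$. Its *neighbourhood* $B^+$ is the union of the at most nine boxes whose indices differ from $j$ and $k$ by at most one. Let $\hat B_i$ be the box containing $Z_i$. The estimation error of a variable that falls in $B$ is measured by

$$\Delta_i(B)=\delta_j(p_i)^2+\delta_k(q_i)^2,\qquad \delta_j(p)=1+\max_{a\in I_j}\sqrt n\,|\phi(a/n)-\phi(p)|.$$

The letters $c,C$ denote positive constants that may change from line to line. In the next two lemmas they are absolute.

**Lemma 2.1.** *For every variable $i$ and box $B$:*

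1. *$P\{\Delta_i(\hat B_i)\ge u\}\le Ce^{-cu}$, and at most $Cu$ boxes $B'$ have $\Delta_i(B')\le u$.*
2. *$\lambda(B)\le C_1\{nh_i^2+\Delta_i(B)\}$ and $nh_i^2\le C_1\{\lambda(B)+\Delta_i(B)\}$.*
3. *$\Delta_i(B)P_i(B)\le CP_i(B^+)$. If $B$ is inner, then $\Delta_i(B)^2P_i(B)\le CP_i(B^+)$.*
4. *For each $\eta>0$ there is $\eta'>0$ such that, for large $n$ and all $p$, if $0<j<2J$ and $\pi_j(p)\ge\eta$, then $\pi_k(p)\ge\eta'$ for all $k\in[0,2J]$ with $|k-j|\le2$.*

**Proof.** See Appendix A.

Part 3 underlies our selection procedure. Variables that reach a box only through a large sampling error are far more numerous in a neighbouring box.

As in Park and Ghosh (2007), the plug-in rule uses $\hat p_i=(a_i/n+n^{-2})/(1+2n^{-2})$, and similarly $\hat q_i$. For a subset $D$, let $g_D$ be the likelihood ratio rule computed from these estimates and the variables in $D$.

**Lemma 2.2.** *For any $D$ depending on the training data, the regret of $g_D$ is at most $C\{E\ell(D)\}^{1/2}$, where*

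$$\ell(D)=\sum_{i\notin D}h_i^2+\frac1n\sum_{i\in D}\Delta_i(\hat B_i).$$

**Proof.** Given the training data, $g_D$ is a Bayes rule for the array with entries $(\hat p_i,\hat q_i)$ on $D$ and $(p_i,p_i)$ off $D$. Its conditional regret is therefore at most the sum, over the two classes, of the total variation distances between the true and the substituted laws. For Bernoulli products with parameters $(r_i)$ and $(r_i')$, the square of this distance is at most

$$1-\prod_i\cos^2\{\phi(r_i)-\phi(r_i')\}\le\sum_i\{\phi(r_i)-\phi(r'_i)\}^2. \tag{1}$$

Finally, $|\phi(r)-\phi(r')|\le2|r-r'|^{1/2}$, so smoothing changes $\phi(a_i/n)$ and $\phi(b_i/n)$ by at most $2/n$. Jensen's inequality completes the proof. □

Let $P_i^T$ be the law of $(b_i,a_i)$, and $\bar P_i=(P_i+P_i^T)/2$. Define

$$S(B)=\sum_ih_i^2\bar P_i(B),\qquad F(B^+)=\sum_i\bar P_i(B^+).$$

These are the expected signal in $B$ and the expected number of variables near $B$, when each variable is reversed with probability $1/2$. Our two indices are

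$$\tau(\theta)=\sum_i\min\Big(h_i^2,\frac1n\Big),\qquad \Omega(\theta)=\sum_B\min\Big\{S(B),\frac{F(B^+)}n\Big\}. \tag{2}$$

Both are constant on $\mathcal O(\theta)$. Also $\tau\le\Omega$, since a minimum of sums is at least the sum of the minima.

## 3. Existence and non-existence of persistent rules

Our lower bounds put a prior on the array and give the rule extra information, leaving only many small independent pieces hidden. Hiding them increases the Hellinger affinity of the classes. An increase of the Bayes error does not follow at once, because other variables may overrule the hidden pieces, and log likelihood ratios may be lattice valued or infinite. The next lemma deals with this.

A *component* is a pair of probability mass functions $P,Q$, one for each class, on a finite set of points $(x,y)$. Here $x$ is visible and $y$ is hidden. Let $\rho=\sum\sqrt{PQ}$, and let $\bar\rho\ge\rho$ be the affinity of the marginal laws of $x$. The component is *symmetric* if $P(x,y)=Q(f(x),f'(y))$ for some involutions $f,f'$.

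**Lemma 3.1.** *For each $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Take independent components $0,1,\dots,m$ with $\prod_{j=0}^m\rho_j\ge\gamma$. Suppose that components $1,\dots,m$ are symmetric and satisfy*

$$1-\rho_j\le\eta,\qquad \bar\rho_j-\rho_j\ge\gamma(1-\rho_j),\qquad\sum_{j=1}^m(1-\rho_j)\ge\gamma .$$

*Then the Bayes error based on the visible parts exceeds the Bayes error based on all parts by at least $\eta$.*

**Proof.** See Appendix B.

In each application we condition on the extra information. The Bayes error based on all parts is then the conditional mean of $L^*$, and the training data add nothing to the visible parts. The conditional mean regret of every rule is thus nonnegative, and it is at least $\eta$ when the hypotheses of the lemma hold. In this section constants may depend on the sequence of arrays, but not on $n$ or $i$.

### 3.1. Necessity of sparsity

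We have $\tau=\min_D\{|D|/n+\sum_{i\notin D}h_i^2\}$. Hence $\tau\to0$ exactly when $o(n)$ variables carry all but a vanishing amount of the signal. This is the counterpart, in Hellinger distance, of the sparsity assumption in Theorem 4.1 of Park and Ghosh (2007).

**Theorem 3.1.** *Under Condition N, and with no restriction on $d$, a rule persistent on $\mathcal R(\theta)$ exists if and only if $\tau(\theta)\to0$.*

**Proof.** If $D$ is the set of strong variables, then $E\ell(D)\le C\tau$ by Lemma 2.1(1). Lemma 2.2 gives sufficiency.

Suppose that $\tau\ge c$ along a subsequence. At most $Cn/K$ variables have $nh_i^2>K$. So, for a large fixed $K$, the set $V=\{i:nh_i^2\le K\}$ has signal at least $c/2$. For $i\in V$,

$$\sum_z\min\{P_i(z),P_i^T(z)\}\ge\tfrac12(\cos h_i)^{4n}\ge c .$$

Reverse each variable independently with probability $1/2$. Declare $i\in V$ *ambiguous* with probability $\min\{P_i(Z_i),P_i^T(Z_i)\}$ divided by the probability of $Z_i$ under the actual direction. Reveal the training data, the ambiguous set and the directions of all other variables. The directions of the ambiguous variables remain independent and uniform.

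Each ambiguous variable gives a symmetric component, with $X_i$ visible, the direction hidden, $\rho_i=\cos h_i$ and $\bar\rho_i=1$. The other variables form component 0. The total signal of the ambiguous variables has mean at least $c$ and variance at most $\sum_Vh_i^4\to0$. By Lemma 3.1, the mean regret of every rule stays away from zero. □

**Example 1.** In Example 3 of Park and Ghosh (2007), $d/n\to1$, the variables are identically distributed and $nh_i^2\to1/4$. Thus $\tau\to1/4$, and the failure they found for the plug-in rule is shared by all rules when the directions are unknown. Reversals are essential here, since permutations leave this array unchanged.

Condition N is also essential. If $d=n$ and $(p_i,q_i)=(0.6,0.4)$, then $\tau=1$, yet the error of the plug-in rule tends to zero on $\mathcal O(\theta)$.

### 3.2. A necessary and sufficient condition

Sparsity is not enough when the important variables must be located. They must also fall in boxes whose neighbourhoods are not crowded by other variables.

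**Theorem 3.2.** *Suppose that Condition N holds and $\log d=o(n)$. Then $\theta$ is learnable if and only if $\Omega(\theta)\to0$.*

**Proof.** For sufficiency, let $D$ consist of the variables falling in boxes with $F(B^+)/n<S(B)$. This family of boxes depends only on $\mathcal O(\theta)$ and is closed under transposition. Lemma 2.1(3) gives $E\ell(D)\le C\Omega$ throughout $\mathcal O(\theta)$, and Lemma 2.2 applies.

For necessity, suppose that $\theta$ is learnable and $\Omega\ge c$ along a subsequence. By Theorem 3.1, $\tau\to0$. We shall hide a fixed amount of signal among weak variables.

*Step 1: variables in crowded boxes.* Let $F_W$ be the part of $F$ due to weak variables. The strong variables contribute at most $9\tau$ to $\sum_BF(B^+)/n$. Hence

$$\sum_B\min\{S(B),F_W(B^+)/n\}\ge c.$$

Since $\sum_BS(B)$ is bounded, for small $c_0>0$ the family $\mathcal B=\{B:F_W(B^+)\ge c_0nS(B)\}$ satisfies $\sum_{\mathcal B}S(B)\ge c$. This family is closed under transposition. So the variables that fall in it with probability at least a small constant have total signal at least $c$. By Lemma 2.1(1), each of them has a box $B_i\in\mathcal B$ with $P_i(B_i)\ge c$, and hence with $\Delta_i(B_i)\le C$.

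Discard those with $nh_i^2\le\tau^{-1/2}$, whose total signal is at most $\tau^{1/2}$. After interchanging the values 0 and 1 in all variables if necessary, at least half of the remaining signal belongs to variables with $p_i+q_i\le1$. Call this set $V$. Reverse its members as needed, transposing their boxes, so that $p_i\ge q_i$. Then $\sum_Vh_i^2\ge c$, and $nh_i^2\to\infty$ and $np_i\to\infty$ uniformly on $V$.

Put $u_i=nh_i^2/F_W(B_i^+)$. The definition of $\mathcal B$ gives

$$\sum_{i\in V:\,B_i=B}u_i\le C\quad\text{for every box }B. \tag{3}$$

In particular $F_W(B_i^+)\to\infty$ uniformly on $V$.

*Step 2: weak variables that imitate them.* A *candidate* $\alpha=(r,\varsigma)$ is a weak variable $r$ with a direction $\varsigma=\pm1$, where $-1$ means reversed. Write $(p_\alpha,q_\alpha)$ and $P_\alpha$ for its parameters and law, so that $F_W=\frac12\sum_\alpha P_\alpha$.

Fix $i\in V$. Candidates with $P_\alpha(B_i^+)\le1/d$ contribute at most 1 to $F_W(B_i^+)$. By Lemma 2.1(1), the others satisfy

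$$|\phi(p_\alpha)-\phi(p_i)|+|\phi(q_\alpha)-\phi(q_i)|\le C\{\log(ed)/n\}^{1/2}\to0 .$$

Such candidates exist and are weak, so $\max_Vh_i\to0$. All four probabilities in this display are therefore eventually at most $2/3$.

Divide these candidates into four groups, according to whether $p_\alpha\ge p_i$ and whether $q_\alpha\ge q_i$. One group $A_i$ satisfies

$$\sum_{\alpha\in A_i}P_\alpha(B_i^+)\ge F_W(B_i^+)/4. \tag{4}$$

Write $B_i=I_j\times I_k$, and define a box $R_i=I_{j'}\times I_{k'}$ as follows.

- Take $j'=j+2$ if $p_\alpha\ge p_i$ on $A_i$, and $j'=j-2$ otherwise.
- If $k\ge1$, take $k'=k+2$ if $q_\alpha\ge q_i$ on $A_i$, and $k'=\max(k-2,0)$ otherwise.
- If $k=0$, take $k'=0$.

These cells exist because $j$, $2J-j$ and $2J-k$ tend to infinity. Lemma 2.1(4) gives $P_i(R_i)\ge c$. We claim that

$$P_\alpha(z)\ge\frac{c}{nh_i^2}\max\Big(1,\frac{p_i}{p_\alpha}\Big)P_\alpha(B_i^+)P_i(z),\qquad z\in R_i,\ \alpha\in A_i. \tag{5}$$

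The ratio $P_\alpha(z)/P_i(z)$ is a product of two binomial likelihood ratios. The first is geometric in the count, with the odds ratio as its multiplier. The cell $I_{j'}$ lies strictly beyond $I_{j-1}\cup I_j\cup I_{j+1}$, on the side where this factor increases. Its maximum over those three cells is at least $\pi_j^+(p_\alpha)$. On $I_{j'}$ it is therefore at least

$$\max(p_\alpha/p_i,\,p_i/p_\alpha)\,\pi_j^+(p_\alpha).$$

If $k\ge1$, monotonicity likewise shows that the second factor is at least $\pi_k^+(q_\alpha)$, and (5) follows.

If $k=0$, the second factor is at least $(1-q_\alpha)^n\ge\pi_0^+(q_\alpha)/(1+3nq_\alpha)$. Since $\alpha$ is weak, $nq_\alpha\le2np_\alpha+2$. Since $\Delta_i(B_i)\le C$ and $k=0$, we have $np_i\le Cnh_i^2$. Thus $1+3nq_\alpha\le Cnh_i^2\max(1,p_\alpha/p_i)$, and (5) follows again.

*Step 3: a coupling.* Let $\mu_i=P_i(\cdot\mid R_i)$. Write $\mu_i^{+1}=\mu_i$, and $\mu_i^{-1}$ for its transpose. For a small constant $c_1\in(0,1)$, put

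$$w_{i\alpha}=c_1\max\Big(1,\frac{p_i}{p_\alpha}\Big)\frac{P_\alpha(B_i^+)}{F_W(B_i^+)}\quad(\alpha\in A_i),$$

and $w_{i\alpha}=0$ for other $\alpha$. By (5), $w_{i\alpha}\mu_i\le Cc_1u_iP_\alpha$. A given table lies in $R_i$ or its transpose only if $B_i$ is one of at most 50 boxes. By (3), we can therefore choose $c_1$ so that

$$\sum_{i\in V}w_{i,(r,\varepsilon\varepsilon_i)}\,\mu_i^{\varepsilon_i}\le P_{(r,\varepsilon)} \tag{6}$$

for every weak $r$ and all signs $\varepsilon$ and $(\varepsilon_i)$.

Generate the array and its tables as follows.

- Give the strong variables independent uniform directions $\varepsilon_i$, and draw their tables. Call $i\in V$ *active* if its table lies in $R_i$, transposed when $\varepsilon_i=-1$. An active table has law $\mu_i^{\varepsilon_i}$.
- Independently give each weak variable $r$ the *label* $(i,\varsigma)$ with probability $w_{i,(r,\varsigma)}/2$. In that case its direction is $\varsigma\varepsilon_i$, and its table is drawn from $\mu_i^{\varepsilon_i}$.
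- With the remaining probability $r$ has no label. Its direction $\varepsilon$ and table are then drawn with probability proportional to the difference between the two sides of (6).
- Place the variables in uniformly random order.

This produces independent uniform reversals, a uniform permutation and correctly distributed tables. The labels and the activity indicators are independent of each other and of $(\varepsilon_i)$.

Let $Y_i$ be the sum of $\min(1,p_\alpha/p_i)$ over the candidates $\alpha=(r,\varsigma)$ such that $r$ has label $(i,\varsigma)$. It is a sum of independent variables in $[0,1]$, and $EY_i\ge c_1/8$ by (4). The Paley–Zygmund inequality gives $P(Y_i\ge c_1/16)\ge c$.

Call $i$ *concealed* if it is active and $Y_i\ge c_1/16$. The total signal of the concealed variables is bounded and has mean at least $c$. Hence it exceeds a positive constant with probability bounded away from zero.

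For a concealed $i$, use the labels to choose a minimal set of its labelled candidates with $\sum p_\alpha\ge c_1p_i/16$. Call them its *companions*. Their probabilities $p_\alpha$ are at most $2/3$ and sum to at most 1.

*Step 4: the loss of information.* In the law of the test vector only, give each weak variable the same success probability in both classes. Use $p_{(r,\varsigma)}$ if it has a label $(i,\varsigma)$, and $p_r$ otherwise. By (1), this changes every error probability by at most $\sqrt\tau\to0$.

Reveal the labels, the activity indicators and the positions of the variables, with one exception. For each concealed $i$, reveal only the set of positions occupied by $i$ and its companions. Given the strong directions, the tables at these positions are independent with the same law $\mu_i^{\varepsilon_i}$. Since the tables are sufficient, the arrangement within each set is uniform and independent of the training data.

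Each concealed $i$ thus gives a component. Its visible part consists of $\varepsilon_i$ and the test values at these positions, and its hidden part is the arrangement. It is symmetric under $\varepsilon_i\mapsto-\varepsilon_i$, and $\rho_i=\cos h_i$. The other test values and strong directions form component 0.

Given $\varepsilon_i$, the number of ones is sufficient for the visible part. Let $v_0$ and $v_1$ be the probabilities that the companions show no one and exactly one one. Then $v_0\ge c$ and $v_1\ge v_0\sum p_\alpha\ge cp_i$. Put

$$s=p_iv_0,\quad t=(1-p_i)v_1,\quad s'=q_iv_0,\quad t'=(1-q_i)v_1 .$$

By the Cauchy–Schwarz inequality, every value of the number of ones contributes a nonnegative amount to $\bar\rho_i-\rho_i$. The value 1 contributes

$$\sqrt{(s+t)(s'+t')}-\sqrt{ss'}-\sqrt{tt'}\ \ge\ \frac{(\sqrt{st'}-\sqrt{s't})^2}{2\sqrt{(s+t)(s'+t')}}\ \ge\ \frac{v_0v_1\sin^2h_i}{2(p_iv_0+v_1)}\ \ge\ ch_i^2 .$$

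The product of all the affinities is at least $\rho(\theta)$, and $\max_Vh_i\to0$. So Lemma 3.1 applies with probability bounded away from zero. Every rule has mean regret at least $c-o(1)$ over $\mathcal O(\theta)$, a contradiction. □

**Example 2.** Let $d\asymp n^\nu$ with $\nu>1$, and let $n^{-\beta}\le p\le1-n^{-\beta}$ with $\beta<1$. For fixed $u\ne v$, suppose that $\lfloor n/\log n\rfloor$ variables have

$$\phi(p_i)=\phi(p)+u\sqrt{\log n/n},\qquad\phi(q_i)=\phi(p)+v\sqrt{\log n/n},$$

and that the rest have $p_i=q_i=p$. The total signal tends to $(u-v)^2$, and all but an arbitrarily small part of it lies in a bounded number of boxes. By Stirling's formula, an uninformative variable falls in the neighbourhood of such a box with probability $n^{-2(u^2+v^2)+o(1)}$. The array is therefore learnable if $\nu-1<2(u^2+v^2)$, and not learnable if $\nu-1>2(u^2+v^2)$.

If $(u-v)^2<\nu-1<2(u^2+v^2)$, the array is learnable although ranking by $|\phi(\hat p_i)-\phi(\hat q_i)|$ puts $n^{\nu-(u-v)^2+o(1)}\gg n$ uninformative variables ahead of a typical informative one. This is why our procedure uses both counts and not only their contrast.

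## 4. Persistence of the plug-in rule after variable selection

### 4.1. A data-driven selection procedure

The subset in the proof of Theorem 3.2 depends on $\mathcal O(\theta)$. We now remove that dependence. Let $N(A)$ be the number of variables whose tables lie in $A$. For a constant $\kappa$, select

$$\hat D=\Big\{i:\ \lambda(\hat B_i)\ge\kappa\,\frac{N(\hat B_i^+)}{N(\hat B_i)}\Big\}. \tag{7}$$

By Lemma 2.1(3), the ratio on the right estimates, up to a constant, an upper bound for the mean of $\Delta$ over the variables in the box. A variable is thus kept when its observed contrast exceeds its estimated error, including the error caused by selection. Given the tables, $\hat D$ is computed in $O(d+n)$ operations.

**Theorem 4.1.** *There is an absolute constant $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, all $n\ge50$, all $d$ and all $\theta\in[0,1]^{2d}$,*

$$E\ell(\hat D)\le C_\kappa\Big\{\Omega(\theta)+\Big(\frac{\log(nd)}n\Big)^{1/2}+\frac{\log^{3/2}(nd)}n\Big\}. \tag{8}$$

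*The squared regret of $g_{\hat D}$ obeys a bound of the same form.*

**Proof.** In this proof, define $S$ and $F$ with $P_i$ in place of $\bar P_i$. Pairing each box with its transpose shows that $\sum_B\min\{S(B),F(B^+)/n\}$ is still at most $\Omega$. We bound three parts of $\ell(\hat D)$.

*Discarded variables.* By Lemma 2.1(1), the variables with $\Delta_i(\hat B_i)>nh_i^2/(2C_1)$ have expected total signal at most $C\sum_ih_i^2e^{-cnh_i^2}\le C\tau$. The others satisfy $nh_i^2\le2C_1\lambda(\hat B_i)$ by Lemma 2.1(2).

In a discarded box, $\lambda(B)N(B)<\kappa N(B^+)$. These other variables therefore have total signal at most $2C_1\kappa N(B^+)/n$ there, and also at most the whole signal falling in $B$. Taking expectations and summing over $B$ gives at most $C\kappa\Omega$.

*Selected strong variables.* There are at most $n\tau$ strong variables, and $E\Delta_i(\hat B_i)\le C$. They contribute at most $C\tau$.

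*Selected weak variables.* Fix $B$ with $\lambda=\lambda(B)\ge1$; other boxes are never selected. Let $M$ and $M^+$ count the weak variables in $B$ and $B^+$, and let $U$ count the strong variables in $B$. Denote their means by $m$, $m^+$ and $u$. We may assume $m^+>0$. Put

$$T=\sum_{i\text{ weak}}\Delta_i(B)P_i(B).$$

A weak variable has $\lambda\le2C_1\Delta_i(B)$. Hence Lemma 2.1(3) gives

$$T\le Cm^+,\qquad\lambda m\le C_2m^+,\qquad\text{and}\quad\lambda T\le Cm^+\ \text{ if }B\text{ is inner}. \tag{9}$$

Take $\kappa_0=\max(1,8C_2)$.

Condition on a given weak variable falling in $B$. By independence, the probability that $B$ is selected is then at most the unconditional probability of $\lambda(1+M+U)\ge\kappa M^+$. This event implies one of

$$M^+\le m^+/2,\qquad\lambda(M-m)\ge\kappa m^+/8,\qquad\lambda(1+U)\ge\kappa m^+/4 .$$

Apply Chebyshev's inequality to the first two, using $\lambda m\le\kappa m^+/8$, and Markov's inequality to the third. The total probability is at most $16\lambda(1+u)/m^+$. The contribution of $B$ to $nE\ell(\hat D)$ is therefore at most

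$$T\min\{1,16\lambda(1+u)/m^+\}\le C\min(m^+,\lambda u)+\min(T,16\lambda T/m^+). \tag{10}$$

By Lemma 2.1(2),

$$\lambda u\le C_1nS(B)+C_1\sum_{i\text{ strong}}\Delta_i(B)P_i(B).$$

So the first terms in (10) sum to at most $Cn(\Omega+\tau)$.

For the second terms, let $\Lambda=C_3\log(nd)$ with $C_3$ large. By Lemma 2.1(1), the sum of $T$ over boxes with $\lambda>\Lambda$ is at most 1. There are $O(\sqrt{n\Lambda})$ inner boxes with $\lambda\le\Lambda$, each contributing $O(1)$ by (9). There are $O(\sqrt\Lambda)$ other boxes with $\lambda\le\Lambda$, each contributing $O(\Lambda)$.

Since $\tau\le\Omega$, this proves (8). Lemma 2.2 gives the last assertion. □

**Corollary 4.1.** *Fix $\kappa\ge\kappa_0$ and let $\log d=o(n^{2/3})$. Let $\Theta_n$ be any sets of arrays, closed under permutations and reversals, with $\liminf_n\inf_{\Theta_n}L^*>0$. The following are equivalent.*

1. *Some sequence of rules is persistent on $\Theta_n$.*
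2. *$\sup_{\Theta_n}\Omega\to0$.*
3. *The plug-in rule $g_{\hat D}$ is persistent on $\Theta_n$.*

*When they hold, $E|\hat D|=o(n)$ and $E\sum_{i\notin\hat D}h_i^2\to0$, uniformly on $\Theta_n$.*

**Proof.** To see that 1 implies 2, apply Theorem 3.2 to arrays that nearly maximize $\Omega$ over $\Theta_n$. Theorem 4.1 shows that 2 implies 3, and 3 trivially implies 1. The last statement follows from (8), since $\Delta_i\ge1$. □

Under these hypotheses, the Bayes error can be approached only when a small set containing the important variables can be identified from the data.

**Example 3.** Suppose that at most $s$ variables have $p_i\ne q_i$, where $1\le s\le d$. Split the sum defining $\Omega$ at $\lambda(B)=C\log(ed/s)$, using $S(B)$ below this value and $F(B^+)/n$ above it. Parts 1 and 2 of Lemma 2.1 give $\Omega\le Cs\log(ed/s)/n$. For $\log d=o(n^{2/3})$, we recover the familiar sufficient condition $s\log(ed/s)=o(n)$, with $s$ unknown and no restriction on the probabilities.

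### 4.2. The limit on the number of variables

The term $\log^{3/2}(nd)/n$ in (8) comes from variables that are constant in one of the two training samples. The next theorem shows that the resulting restriction on $d$ applies to all rules.

**Theorem 4.2.** *If $\log d/n^{2/3}\to\infty$, there are sets $\Theta_n$ with $\liminf_n\inf_{\Theta_n}L^*>0$ and $\sup_{\Theta_n}\Omega\to0$ on which no sequence of rules is persistent. Consequently, every sequence of rules fails on some learnable array satisfying Condition N.*

**Proof.** Choose $m=m_n$ with $m/n^{2/3}\to\infty$, $m=o(n)$ and $m=o(\log d)$. Let $M=\lfloor\sqrt m\rfloor$ and $\zeta=n/(mM)\to0$. For $l=1,\dots,M$, put

$$r_l=(\sqrt m+l)^2/n,\qquad w_l=(1-r_l)^n,\qquad d_l=\lceil\zeta/w_l\rceil .$$

Then $m\le nr_l\le4m$ and $d_lw_l\sim\zeta$ uniformly in $l$. For large $n$, $\sum_ld_l\le Me^{5m}\le d$.

Take $d_l$ variables at level $l$. Independently give each the parameters $(r_l,0)$, $(0,r_l)$ or $(r_l,r_l)$, with probabilities proportional to $w_l$, $w_l$ and $1$. All remaining variables are identically zero.

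The number of informative variables has mean $(2+o(1))n/m\to\infty$. Let $\Theta_n$ contain the outcomes with at most $3n/m$ of them. Its prior probability tends to one. Since $h_i^2\le Cm/n$, the Bayes error stays away from zero on $\Theta_n$.

We next bound $\Omega$ on $\Theta_n$. Only boxes $I_j\times I_0$ and their transposes carry signal. Those with $j\le1$ carry $o(1)$ in total. For $j\ge2$, the uninformative variables contribute to $F(B^+)$ at most

$$\sum_ld_l\,\pi_j^+(r_l)\,w_l\Big(1+\frac{nr_l}{1-r_l}\Big)\le C\zeta m\sum_l\pi_j^+(r_l)\le C\zeta m .$$

The last step uses the tail bound (A.2) and the fact that the numbers $\sqrt n\phi(r_l)$ are at least one apart. The informative variables contribute at most $27/m$ to $\sum_BF(B^+)/n$. Lemma 2.1(1) gives $\sum_B\bar P_i(B)^{1/2}\le C$. Therefore

$$\Omega\le o(1)+\frac{Cm}n\sum_{i:\,h_i>0}\sum_B\min\{\bar P_i(B),\zeta\}\le o(1)+C\sqrt\zeta\to0 .$$

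Call a variable *ambiguous* if exactly one of its counts is zero. With probability tending to one, there are $(4+o(1))n/m$ such variables and they include all the informative ones. Reveal the unordered tables of the ambiguous variables, and the parameters and tables of all the others.

For an ambiguous variable at level $l$, the class with the zero count is uniformly distributed. By the choice of $w_l$, its success probability in that class is $0$ or $r_l$, each with conditional probability $1/2$. We obtain a symmetric component in which that class and the test value are visible, and the choice between $0$ and $r_l$ is hidden. It has

$$1-\rho=\frac{1-\sqrt{1-r_l}}2\sim\frac{r_l}4,\qquad 1-\bar\rho\sim\Big(\frac34-\frac1{\sqrt2}\Big)r_l,$$

since $\bar\rho$ is the affinity of Bernoulli laws with parameters $r_l$ and $r_l/2$.

Thus $\bar\rho-\rho\ge(1-\rho)/2$ for large $n$. With probability tending to one, the sum of $1-\rho$ over the ambiguous variables lies between two positive constants. Lemma 3.1 shows that every rule has prior mean regret at least $c$, and hence maximal regret at least $c-o(1)$ on $\Theta_n$.

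Finally, every sequence of arrays from $\Theta_n$ is learnable, because the sufficiency part of Theorem 3.2 used no restriction on $d$. □

## Appendix A. Proof of Lemma 2.1

This lemma is used throughout Sections 3 and 4.

For $a\le n/2$, the derivative of $\sqrt n\phi(a/n)$ with respect to $\sqrt a$ lies in $[1,\sqrt2]$. By the definition of the cells and the symmetry $a\mapsto n-a$, for $a\in I_j$ and $b\in I_k$,

$$1+\sqrt n|\phi(a/n)-\phi(b/n)|\asymp1+|j-k|,\qquad|I_j|\asymp1+\sqrt{a(n-a)/n}, \tag{A.1}$$

with absolute constants.

The Kullback–Leibler divergence between Bernoulli laws with parameters $r$ and $p$ is at least $-2\log\cos\{\phi(r)-\phi(p)\}\ge\{\phi(r)-\phi(p)\}^2$. For $a\sim\mathrm{Bin}(n,p)$, Chernoff's bound thus gives

$$P\{\sqrt n|\phi(a/n)-\phi(p)|\ge u\}\le2e^{-u^2}. \tag{A.2}$$

Parts 1 and 2 follow from (A.1), (A.2) and the triangle inequality.

For part 3, write $\delta=\delta_j(p)$. The two counts are independent, so it suffices to prove

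$$\delta^2\pi_j\le C\pi_j^+,\qquad\text{and}\qquad\delta^4\pi_j\le C\pi_j^+\quad\text{if }0<j<2J. \tag{A.3}$$

This is immediate if $p\in\{0,1\}$ or if $\delta$ is below a large absolute constant. Otherwise, by symmetry, we may suppose that $I_j\cup I_{j+1}$ lies below $np$. Then $j+1\le2J-2$ by (A.1).

Let $w=|I_{j+1}|$, and let $f$ be the binomial mass function. For $a\in I_j\cup I_{j+1}$, put $\psi=\phi((a+1)/(n+1))$. By (A.1), $\phi(p)-\psi\ge\delta/(2\sqrt n)$ and $\sin\psi\cos\psi\le Cw/\sqrt n$. Hence

$$\frac{f(a+1)}{f(a)}=\frac{\tan^2\phi(p)}{\tan^2\psi}\ge\Big\{1+\frac{\sin(\phi(p)-\psi)}{\sin\psi\cos\psi}\Big\}^2\ge\Big(1+\frac{c\delta}w\Big)^2 .$$

In particular $f$ increases on $I_j$. Since $|I_j|\le Cw$,

$$\frac{\pi_{j+1}}{\pi_j}\ge\frac cw\sum_{l=1}^w\Big(1+\frac{c\delta}w\Big)^{2l}.$$

If $j=0$, then $w=1$ and this is at least $c\delta^2$. If $j\ge1$, then $w\ge3$, and each term with $l\ge w/2$ is at least $\binom{2l}4(c\delta/w)^4\ge c\delta^4$. This proves (A.3).

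Suppose that part 4 fails along a sequence with $n\to\infty$. By (A.2), $\delta_j(p)$ is bounded. If $np(1-p)\to\infty$ along a subsequence, then $I_k$ lies within a bounded number of standard deviations of $np$ and has length comparable to one standard deviation. The central limit theorem then bounds $\pi_k$ away from zero. Otherwise, by symmetry, we may assume that $np$ has a finite limit. This limit is positive because $\eta\le\pi_j\le np$. Then $k$ is bounded, and the Poisson limit bounds $\pi_k$ away from zero. Both cases give a contradiction. □

## Appendix B. Proof of Lemma 3.1

This lemma is used in Theorems 3.1, 3.2 and 4.2.

For a component with visible marginals $\bar P,\bar Q$, define

$$\Gamma(t)=\sum_x\min(e^{t/2}\bar P,e^{-t/2}\bar Q)-\sum_{x,y}\min(e^{t/2}P,e^{-t/2}Q).$$

Hiding $y$ increases the Bayes error by $\Gamma(0)/2$. The function $\Gamma$ is continuous, and it is even for a symmetric component. It can also be written as

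$$\Gamma(t)=\sum_x\min\Big\{\sum_y(e^{t/2}P-e^{-t/2}Q)_+,\ \sum_y(e^{-t/2}Q-e^{t/2}P)_+\Big\}\ge0 . \tag{B.1}$$

We need four properties.

(i) For the product of two components, $\Gamma(t_1+t_2)\ge\Gamma_1(t_1)\Gamma_2(t_2)$. This follows from (B.1) and the inequality $(uu'-vv')_+\ge(u-v)_+(u'-v')_+$ for nonnegative numbers.

(ii) $\int\Gamma=4(\bar\rho-\rho)$, because $\int\min(e^{t/2}u,e^{-t/2}v)\,dt=4\sqrt{uv}$.

(iii) $\Gamma(t)\le8(1-\rho)e^{-|t|/2}$ for $|t|\ge2$. For $t\ge2$, (B.1) gives

$$\Gamma(t)\le e^{-t/2}Q\{Q>4P\}\le4e^{-t/2}\sum(\sqrt P-\sqrt Q)^2 .$$

The case $t\le-2$ is the same with $P$ and $Q$ exchanged.

(iv) Let $\epsilon>0$. If every maximal interval of $\{\Gamma>\epsilon\}$ meeting $[-K,K]$ has length at most $w$, then $\int_{-K}^K(\Gamma-\epsilon)_+\le w^2/8$.

To prove (iv), note that each nonzero minimum in the definition of $\Gamma$ has the form $\sqrt{uv}\,e^{-|t-t_0|/2}$. In the sense of distributions, therefore,

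$$-\Gamma''=\bar\nu-\nu-\Gamma/4\le\bar\nu,$$

where $\bar\nu$ and $\nu$ are positive measures of masses $\bar\rho\le1$ and $\rho$. On a maximal interval $(a,b)$, integration by parts gives

$$\int_a^b(\Gamma-\epsilon)\,dt=\frac12\int_{(a,b)}(t-a)(b-t)\,(-\Gamma'')(dt)\le\frac{(b-a)^2}8\bar\nu((a,b)).$$

Summing over the intervals proves (iv).

Now choose $K$ with $32e^{-K/2}\le\gamma^2$, and an integer $M$ with $\sqrt{\gamma^3M}\ge4K+2$. Put

$$w=\sqrt{\gamma^3/M},\qquad\epsilon=\frac{\gamma^3}{4KM},\qquad\eta=\min\Big(\frac\gamma{2M},\frac{\gamma\epsilon^M}4\Big).$$

From components $1,\dots,m$, greedily form $M$ disjoint groups, each with $u=\sum(1-\rho_j)\in[\gamma/(2M),\gamma/M]$. The product over a group is a symmetric component with $1-\rho\le u$ and

$$\bar\rho-\rho\ge\Big(\prod\rho_j\Big)\sum(\bar\rho_j-\rho_j)\ge\gamma^2u .$$

By (ii) and (iii), its function $\Gamma$ satisfies

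$$\int_{-K}^K(\Gamma-\epsilon)_+\ge4\gamma^2u-\gamma^2u-2K\epsilon\ge2\gamma^2u\ge w^2 .$$

By (iv), $\Gamma\ge\epsilon$ on an interval of length $w$ with centre in $[-K-1,K+1]$.

Since each $\Gamma$ is even, we may reflect these $M$ intervals one after another so that the sum of their centres stays in $[-K-1,K+1]$. The sum of the intervals has half-length $Mw/2\ge2K+1$, so it contains $[-K,K]$. By (i), the function $\Gamma_*$ of the product of all $M$ groups is at least $\epsilon^M$ on $[-K,K]$.

Finally, make all the remaining components fully visible, which can only reduce $\Gamma(0)$. Their product $(P_0,Q_0)$ has affinity at least $\gamma$. Points with $|\log(P_0/Q_0)|>K$ contribute at most $2e^{-K/2}\le\gamma/2$ to this affinity. For the product of all components we obtain

$$\Gamma(0)\ge\sum_{P_0Q_0>0}\sqrt{P_0Q_0}\ \Gamma_*\Big(\log\frac{P_0}{Q_0}\Big)\ge\frac{\gamma\epsilon^M}2\ge2\eta .\qquad\square$$
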